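# Augmenting Edge-Connectivity with Real Weights over the Entire Range: A Short Proof with at Most $2n-2$ Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected graph with $n\ge 2$ vertices, $m$ edges and nonnegative real weights, which is to be made $k$-edge-connected by adding real weights of least total amount. Nagamochi and Ibaraki showed that one list of $O(n\log n)$ weighted cycles gives an optimal solution for every $k$, and that the list can be found in $O(mn+n^2\log n)$ time. We give a short, self-contained proof of their theorem, with the same running time and at most $2n-2$ cycles. The cycles are chosen greedily while the target is lowered, and their feasibility follows from one application of submodularity in the input graph. No edge-splitting theorem is used.

## 1 Introduction

Throughout, $G=(V,E,c)$ is an undirected graph with $n\ge2$ vertices, $m$ edges and nonnegative real edge weights $c$. A *cut* is a nonempty proper subset $X$ of $V$. Its *size* $d(X)$ is the total weight of the edges between $X$ and $V-X$. The least size of a cut is written $\lambda$, and a graph is *$k$-edge-connected* when all its cuts have size at least $k$.

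In the *edge-connectivity augmentation problem*, nonnegative real weights may be added between any pairs of vertices. We write $\Lambda_G(k)$ for the least total weight whose addition makes $G$ $k$-edge-connected. Only targets $k\ge\lambda$ are of interest.

Solutions for all targets can be described by one list
$$\Pi=\{(C_i,[\lambda_{i-1},\lambda_i])\mid i=1,\dots,p\},\qquad \lambda=\lambda_0<\lambda_1<\dots<\lambda_p=+\infty .$$
Here each $C_i$ is a cycle through two or more vertices of $V$, whose edges need not belong to $E$. A cycle on two vertices consists of two parallel edges. For a real $k\ge\lambda$, let
$$\ell_i(k)=\max\{0,\ \min\{k,\lambda_i\}-\lambda_{i-1}\}$$
be the length of the part of the $i$-th range below $k$. Form $G^*(k)$ from $G$ by adding weight $\ell_i(k)/2$ to each edge of $C_i$, for every $i$. We call $\Pi$ a *cycle representation* if, for every real $k\ge\lambda$, the graph $G^*(k)$ is $k$-edge-connected and its added weight is $\Lambda_G(k)$.

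For one target and integer weights, the problem was solved by Watanabe and Nakamura [14], and later through edge-splitting by Cai and Sun [2] and Frank [6]. Nested optimal integer solutions were obtained by Naor, Gusfield and Martel [13] and by Cheng and Jordán [5]. For real weights, Nagamochi, Shiraki and Ibaraki [12] computed the whole function $\Lambda_G$. Building on that algorithm, Nagamochi and Ibaraki proved the following.

**Theorem 1** [10]. *$G$ has a cycle representation with $p\le 8n\log n$, computable in $O(mn+n^2\log n)$ time.*

We prove a slightly stronger statement. Running times count arithmetic operations and comparisons at unit cost.

**Theorem 2.** *Every undirected graph with $n\ge2$ vertices, $m$ edges and nonnegative real weights has a cycle representation with $p\le 2n-2$. It can be computed deterministically in $O(mn+n^2\log n)$ time.*

Later treatments of augmentation [1, 3, 4, 11] are organized around *extreme sets*, the cuts whose size is less than that of each nonempty proper subset. Nagamochi [9] found a particularly simple way to compute them. We begin with his construction and prove what we need of it (Lemmas 1 and 2). Two tasks then remain, and the simplification lies in these.

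1. *The weights added at the vertices must be chosen consistently for all $k$.* In [10], sets of ranges are repeatedly cut and realigned, and a separate analysis bounds the number of pieces. We lower $k$ from a large value. In this direction an arbitrary greedy choice works and is never revised, and the bound $2n-2$ is a count of events.

2. *The cycles must be shown to give $k$-edge-connectivity.* In [10] this is an induction through the augmented graphs, using Lovász's splitting theorem and the structure of their minimum cuts. The fixed-target algorithms of [1, 3] also split off edges iteratively. We examine no intermediate graph. We bound the total length of the ranges whose cycles miss a given set, and then apply submodularity once in $G$.

The idea of joining the vertices that gain weight in a range by a cycle of half weight is from [10]. Certifying optimality by disjoint tight cuts goes back to [2, 6]. Changing variables uniformly until a constraint becomes tight is familiar from primal-dual algorithms such as [8]. Our step-by-step comparison is with the report version of [10]. Its journal version and the monograph [11] were not available for such a comparison.

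## 2 Preliminaries

We write $d(v)$ for the *degree* $d(\{v\})$, and $d_H$ for cut sizes in another graph $H$. For $x\in\mathbf R^V$, let $x(Z)=\sum_{v\in Z}x(v)$. A cut *separates* two vertices if it contains exactly one of them. A family of sets is *laminar* if any two members are disjoint or nested. Such a family is stored as the forest given by inclusion.

We use two elementary inequalities. The first is submodularity, which is checked edge by edge:
$$d(X\cap Y)+d(X\cup Y)\le d(X)+d(Y).\tag{1}$$
The second is that pairwise disjoint cuts $B_1,\dots,B_q$ satisfy
$$\sum_{j=1}^q\bigl(k-d(B_j)\bigr)\le 2\Lambda_G(k).\tag{2}$$
Indeed, weight at least $k-d(B_j)$ must be added across $B_j$, and an added edge leaves at most two of these cuts.

The only outside result needed is the Fibonacci heap [7]. It performs $n$ insertions, at most $n$ deletions of a minimum and at most $m$ key decreases in $O(m+n\log n)$ time.

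## 3 Computing the Ranges for All $k$

### 3.1 A laminar family of cuts

**Lemma 1** (Nagamochi [9]). *Repeatedly delete a vertex of minimum degree in the remaining graph, until two vertices $u,v$ are left. Then every cut $X$ of $G$ separating $u$ and $v$ contains a vertex $y$ with $d(y)\le d(X)$.*

**Proof:** We use induction on $n$. For $n=2$, the cut $X$ is a singleton. For $n\ge3$, let $w$ be the first vertex deleted and let $H=G-w$.

If $w\notin X$, induction gives $y\in X$ with $d_H(y)\le d_H(X)$. Restoring $w$ adds the weight between $w$ and $y$ to the left side, and the weight between $w$ and all of $X$ to the right side. Hence $d(y)\le d(X)$.

If $w\in X$, the preceding case applied to $V-X$ gives a vertex $y$ with $d(y)\le d(V-X)=d(X)$. Since $d(w)\le d(y)$, the vertex $w$ is as required. □

**Lemma 2.** *There is a laminar family $\mathcal L$ of $2n-2$ cuts, including all singletons, such that every cut $X$ contains some $Z\in\mathcal L$ with $d(Z)\le d(X)$. The family and its cut sizes can be computed in $O(mn+n^2\log n)$ time.*

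**Proof:** For $n=2$, take the two singletons. Otherwise contract the pair $u,v$ of Lemma 1 and construct the family of the contracted graph recursively. Regard its members as subsets of $V$, which preserves their cut sizes, and add $\{u\}$ and $\{v\}$. The result is laminar and has $2n-2$ members. A cut separating $u$ and $v$ contains a suitable singleton by Lemma 1. Every other cut is a cut of the contracted graph, so it contains a suitable member by induction.

Each of the $n-2$ pairs is found and contracted in $O(m+n\log n)$ time, using a Fibonacci heap keyed by current degrees. Every member of $\mathcal L$ is a vertex of one of the successive graphs, and its cut size is its degree there. □

### 3.2 Algorithm DESCEND

The algorithm keeps a *level* $t$ and a vector $x\in\mathbf R^V$. One should think of $x(v)$ as the weight to be added at $v$ when the target is $t$. The *slack* of $Z\in\mathcal L$ is
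$$s(Z)=d(Z)+x(Z)-t,$$
and $Z$ is *tight* if $s(Z)=0$. A maximal tight member $B$ of $\mathcal L$ is called a *block* if $x(B)>0$. By laminarity, the blocks are pairwise disjoint. As in [10], put $K=1+2\max_{v}d(v)$.

**Algorithm DESCEND**

**Input:** The family $\mathcal L$ and its cut sizes.

**Output:** A list of vertex sets, each with a range.

```
1  t := K;  x(v) := K − d(v) for all v ∈ V;
2  while x ≠ 0 do
3     Form A by choosing, in each block, any one vertex v with x(v) > 0;
4     ε := the least of the numbers
            x(v)                  for v ∈ A,
            s(Z) / (|A ∩ Z| − 1)  for Z ∈ L with |A ∩ Z| ≥ 2;
5     Output (A, [t − ε, t]);
6     t := t − ε;  x(v) := x(v) − ε for all v ∈ A
7  end
```

An execution of lines 3–6 is a *round*. It changes the slack of each $Z\in\mathcal L$ by
$$(1-|A\cap Z|)\,\varepsilon.\tag{3}$$
Initially every singleton is tight. All other members have positive slack, because $x(v)>K/2$ for every $v$. Hence the first round has $A=V$.

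Call $Z\in\mathcal L$ *settled* if $x(Z)=0$ or $Z$ is contained in a block.

**Lemma 3.** *The following hold throughout DESCEND.*

(i) *All entries of $x$ and all slacks are nonnegative, and every vertex $v$ with $x(v)>0$ lies in a block. The blocks at the start of a round are still tight at its end.*

(ii) *Every tight member is settled, and a settled member stays settled.*

(iii) *If $Z$ is settled at the start of a round, then $|A\cap Z|\le1$ in that round. Otherwise $|A\cap Z|\ge1$.*

**Proof:** (i) The first sentence holds initially. By (3), line 4 preserves nonnegativity. Each block contains exactly one vertex of $A$, so it stays tight by (3). A vertex with $x(v)>0$ after the round therefore still lies in a tight member, and hence in a block.

(ii) A tight member $Z$ with $x(Z)>0$ lies in a maximal tight member, which is a block. Now let $Z$ be settled before a round. If $x(Z)>0$ after the round, then $x(Z)>0$ before it, so $Z$ lay in a block. That set is still tight, so $Z$ again lies in a block.

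(iii) If $x(Z)=0$, then $A$ misses $Z$. If $Z$ lies in a block, then $|A\cap Z|\le 1$. An unsettled $Z$ contains a vertex with $x(v)>0$, and the block of this vertex does not contain $Z$. By laminarity that block lies inside $Z$, so $A$ meets $Z$. □

**Lemma 4.** *DESCEND stops after at most $2n-2$ rounds, each with $\varepsilon>0$, and takes $O(n^2)$ time. Its final level is $\lambda$.*

**Proof:** By Lemma 3, a member with $|A\cap Z|\ge2$ is unsettled and has positive slack. Thus $\varepsilon>0$. By line 4, each round either lowers a positive $x(v)$ to zero, or makes an unsettled member tight and hence settled. The first event occurs at most $n$ times. The second occurs at most $n-2$ times, since the singletons are settled from the start.

A round takes $O(n)$ time: the sums $x(Z)$, the blocks, the set $A$ and the counts $|A\cap Z|$ are found by a constant number of traversals of the forest of $\mathcal L$.

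At the end $x=0$. Lemma 3(i) then gives $d(Z)\ge t$ for all $Z\in\mathcal L$, with equality for the blocks of the last round. So $t=\min_{Z\in\mathcal L}d(Z)$, which is $\lambda$ by Lemma 2. □

## 4 Optimal Cycles over the Entire Range

List the output of DESCEND in reverse order as $(A_i,[\lambda_{i-1},\lambda_i])$, $i=1,\dots,p$. Then $p\le2n-2$, $A_p=V$ and $\lambda=\lambda_0<\dots<\lambda_p=K$. Extend the top range by resetting $\lambda_p=+\infty$.

For a cut $X$, let
$$\mu(X)=\sum_{i:\ A_i\cap X=\emptyset}(\lambda_i-\lambda_{i-1})$$
be the total length of the ranges in which $X$ is missed. The unbounded range never contributes, because $A_p=V$. Clearly $\mu(X)\le\mu(Z)$ whenever $Z\subseteq X$.

**Lemma 5.** *Every cut $X$ satisfies $\mu(X)\le d(X)-\lambda$.*

**Proof:** Choose $Z\in\mathcal L$ with $Z\subseteq X$ and $d(Z)\le d(X)$. By Lemma 3(iii), no round misses $Z$ before $Z$ is settled. From then on $|A\cap Z|\le1$. By (3), the slack $s(Z)$ then grows by $\varepsilon$ in each round that misses $Z$, and is unchanged in the other rounds. It is nonnegative when $Z$ becomes settled, and its final value is $d(Z)-\lambda$. Therefore
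$$\mu(X)\le\mu(Z)\le d(Z)-\lambda\le d(X)-\lambda.\qquad□$$

The same bound holds for the two sides of a cut together.

**Lemma 6.** *Every cut $X$ satisfies $\mu(X)+\mu(V-X)\le d(X)-\lambda$.*

**Proof:** Let $M$ be a minimum cut. We may assume $X\cap M\ne\emptyset$ and $X\cup M\ne V$. Indeed, if either condition fails, then $X$ and $V-M$ are nested, and the minimum cut $V-M$ satisfies both. By Lemma 5 and (1),
$$
\begin{aligned}
\mu(X)+\mu(V-X)&\le\mu(X\cap M)+\mu\bigl(V-(X\cup M)\bigr)\\
&\le d(X\cap M)+d(X\cup M)-2\lambda\\
&\le d(X)+d(M)-2\lambda\;=\;d(X)-\lambda.\qquad□
\end{aligned}
$$

**Proof of Theorem 2:** The ranges have positive length, so by Lemma 5 every $A_i$ meets both sides of a minimum cut. Thus $|A_i|\ge2$. Let $C_i$ be a cycle through the vertices of $A_i$, in any order. By Lemmas 2 and 4, the resulting list $\Pi$ has at most $2n-2$ cycles and is computed in $O(mn+n^2\log n)$ time. Fix a real $k\ge\lambda$.

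*Feasibility.* Let $X$ be a cut. If $A_i$ meets both $X$ and $V-X$, then $C_i$ has at least two edges across $X$, so it adds at least $\ell_i(k)$ to the size of $X$. The numbers $\ell_i(k)$ sum to $k-\lambda$. Those for which $A_i$ misses one side sum to at most $\mu(X)+\mu(V-X)$. By Lemma 6,
$$d_{G^*(k)}(X)\ \ge\ d(X)+(k-\lambda)-\mu(X)-\mu(V-X)\ \ge\ k .$$

*Optimality.* Since $C_i$ has $|A_i|$ edges, the added weight $W$ satisfies $2W=\sum_i|A_i|\,\ell_i(k)$.

If $k\le K$, take a round whose range contains $k$, and shorten its step so that it ends at level $k$. At this point $x(V)=2W$, because the rest of the full execution subtracts exactly $\sum_i|A_i|\,\ell_i(k)$ from $x(V)$ and ends with $x=0$. The blocks $B_1,\dots,B_q$ of this round are disjoint and contain every vertex with $x(v)>0$. They are still tight, by (3) applied to the shortened step. Hence
$$2W=\sum_{j}x(B_j)=\sum_j\bigl(k-d(B_j)\bigr).$$

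If $k>K$, then $A_p=V$ gives
$$2W=\sum_{v\in V}\bigl(K-d(v)\bigr)+n(k-K)=\sum_{v\in V}\bigl(k-d(v)\bigr).$$

In both cases (2) yields $W\le\Lambda_G(k)$, and feasibility gives equality. □

For an example, take a triangle $u_1u_2u_3$ with all weights $2$, and an edge $u_3u_4$ of weight $1$. The family $\mathcal L$ may be taken to consist of the singletons, $\{u_1,u_2\}$ and $\{u_1,u_2,u_3\}$. The first round lowers the level from $11$ to $6$. There $x=(2,2,1,5)$, and the blocks are $\{u_1,u_2,u_3\}$ and $\{u_4\}$. Choosing $u_1,u_2,u_3$ in turn from the larger block gives the vertex sets and ranges
$$(\{u_3,u_4\},[1,2]),\quad(\{u_2,u_4\},[2,4]),\quad(\{u_1,u_4\},[4,6]),\quad(V,[6,+\infty]).$$
In particular, $G^*(6)$ is the complete graph with all weights $2$, and $\Lambda_G(6)=5$.

## 5 Concluding Remarks

The proof also gives the formula
$$\Lambda_G(k)=\tfrac12\sum_{i=1}^p|A_i|\,\ell_i(k)\qquad(k\ge\lambda).$$
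It therefore recovers the result of [12] that the whole function $\Lambda_G$ can be computed in $O(mn+n^2\log n)$ time. The edges of $G$ are read only to construct $\mathcal L$, and the rest of the computation takes $O(n^2)$ time.

Like Theorem 1, Theorem 2 concerns real added weights. We have not treated the integer version, or the variant with degree bounds mentioned at the end of [10].

## References

[1] A. A. Benczúr and D. R. Karger, *Augmenting undirected edge connectivity in $\tilde O(n^2)$ time*, J. Algorithms, 37, 2000, 2–36.

[2] G.-R. Cai and Y.-G. Sun, *The minimum augmentation of any graph to a K-edge-connected graph*, Networks, 19, 1989, 151–172.

[3] R. Cen, J. Li and D. Panigrahi, *Augmenting edge connectivity via isolating cuts*, SODA, 2022; arXiv:2111.02361.

[4] R. Cen, J. Li and D. Panigrahi, *Edge connectivity augmentation in near-linear time*, STOC, 2022; arXiv:2205.04636.

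[5] E. Cheng and T. Jordán, *Successive edge-connectivity augmentation problems*, Math. Programming, 84, 1999, 577–593.

[6] A. Frank, *Augmenting graphs to meet edge-connectivity requirements*, SIAM J. Discrete Math., 5, 1992, 25–53.

[7] M. L. Fredman and R. E. Tarjan, *Fibonacci heaps and their uses in improved network optimization algorithms*, J. ACM, 34, 1987, 596–615.

[8] M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput., 24, 1995, 296–317.

[9] H. Nagamochi, *Minimum degree orderings*, Algorithmica, 56, 2010, 17–34.

[10] H. Nagamochi and T. Ibaraki, *Augmenting edge-connectivity over the entire range in $\tilde O(nm)$ time*, technical report; journal version in J. Algorithms, 30, 1999, 253–301.

[11] H. Nagamochi and T. Ibaraki, *Algorithmic Aspects of Graph Connectivity*, Cambridge University Press, 2008.

[12] H. Nagamochi, T. Shiraki and T. Ibaraki, *Computing edge-connectivity augmentation function in $\tilde O(nm)$ time*, Tech. Rep. AL-53-7, Information Processing Society of Japan, 1996.

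[13] D. Naor, D. Gusfield and C. Martel, *A fast algorithm for optimally increasing the edge connectivity*, FOCS, 1990, 698–707.

[14] T. Watanabe and A. Nakamura, *Edge-connectivity augmentation problems*, J. Comput. System Sci., 35, 1987, 96–144.
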